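\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title[MDP Abstractions without Continuity or Dissipativity]{MDP Abstractions without Continuity or Dissipativity: Near-Optimal Data for Bounded-Degree Networks with Gaussian or Smooth Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many states and how much data a compositional finite Markov decision process (MDP) needs to reproduce a network of $M$ stochastic control subsystems. The network has bounded degree, independent noises, and finite input and output sets. The abstraction must match the law of all inputs and outputs over $\TT$ steps, within total variation $\delta$, under every output-feedback controller. We assume no stability, no dissipativity, and no continuity in the current state. We first show that bounded transition densities suffice for abstractions with $(M\TT/\delta)^{o(1)}$ states per subsystem, and that no polylogarithmic bound holds in this class. We then consider unknown subsystems, with known coupling, that can be reset and sampled in isolation. Their transitions may be Gaussian, with bounded mean and with covariance bounded above and below, or may have uniformly positive densities on a box that are uniformly smooth in the successor state. At any fixed confidence, polynomially many local scenario linear programs learn such an abstraction from $(M\TT/\delta^2)^{1+o(1)}$ transitions per subsystem. In the Gaussian class, every method needs order $M\TT/\delta^2$. The bounds are asymptotic: the subsystem dimension affects the constants, which are large, but not the exponents.
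\end{abstract}

\maketitle

\section{Introduction}

A finite MDP can stand in for a large stochastic network only if (i) its components are small, (ii) its error is controlled for the whole network over the whole horizon, and (iii) it can be obtained from a reasonable amount of data. These demands pull against each other, since local errors accumulate over $M$ subsystems and $\TT$ steps and must total at most a given $\delta$.

Model-based constructions control this accumulation through regularity or stability. For Lipschitz transition densities, a grid of width $\rho$ gives an error bound of order $M\TT\rho$ \cite{AKLP10,SAM17}, which calls for order $(M\TT/\delta)^n$ states per $n$-dimensional subsystem. Quantization of general MDPs likewise rests on continuity \cite{SYL15}, random grids converge at the Monte Carlo rate \cite{Rus97}, and finite hidden Markov approximations of diffusions are known under Lyapunov conditions \cite{KM09}. Small-gain and dissipativity methods use a form of incremental stability instead \cite{LSAZ22}.

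For unknown networks, Lavaei \cite{Lav23} learns stochastic storage functions by scenario programs and composes them through a dissipativity inequality, extending \cite{LSFZ22}. That scheme needs Lipschitz constants, evaluates two transitions on one noise realization, and leaves the statistical error of the finite MDP itself to future work. Its motivation is that abstracting directly from data should cost less than identifying the dynamics. We ask what this cost really is, and whether the regularity and dissipativity hypotheses are needed.

Our contribution determines the exponents of both costs for networks of bounded degree with finite input and output sets, when the error is the total variation of the closed-loop input--output trace.
\begin{itemize}
\item If the transition densities are bounded, then $(M\TT/\delta)^{o(1)}$ states per subsystem suffice (Theorem~\ref{thm:size}). No polylogarithmic bound holds in this class (Theorem~\ref{thm:sizelb}).
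\item Suppose the subsystems can be reset and sampled in isolation, and their noise is Gaussian or smooth in the sense of Lemma~\ref{lem:classes}. Then $(M\TT/\delta^2)^{1+o(1)}$ transitions per subsystem suffice to learn such an abstraction at any fixed confidence (Theorem~\ref{thm:main}). The dependence on the current state and on the neighbors need only be measurable.
\item Order $M\TT/\delta^2$ transitions per subsystem are necessary in the Gaussian class (Theorem~\ref{thm:datalb}).
\end{itemize}
For comparison, Lemma~\ref{lem:seq} would require an identified drift to be accurate to order $\delta/\sqrt{M\TT}$. For a Lipschitz drift of $n+p$ variables this takes order $(M\TT/\delta^2)^{1+(n+p)/2}$ samples \cite{Sto82}, and for a measurable drift there is no uniform rate.

The mechanism is as follows. A continuous variable affects the network at graph distance $r$ only through a product of $r$ Hilbert--Schmidt operators. This product has rank about $\eta^{-2/r}$ up to an error $\eta$. The variable can therefore be replaced by about that many representative values, for any fixed $r$.

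Among recent data-driven results, surveyed in \cite{Sam26}, Zhang and Soudjani \cite{ZS26} estimate transition probabilities from $N$ samples at the rate $N^{-1/(3+n)}$ under derivative bounds. Nazeri et al.\ \cite{NMSA26} learn factored interval MDPs using known Lipschitz bounds, and leave the use of sparsity open. The results of \cite{Lav23,NMSA26} allow degenerate noise, which ours do not, and their guarantees are of a different kind.

Several of our tools are borrowed. Rosset, Gisin and Wolfe \cite{RGW17} make the hidden variables of a network finite one at a time by Carath\'eodory's theorem; their reduction is exact, with a bound exponential in the network size. We also use rejection sampling from a shared list \cite{HJMR10}, elimination of groups of atoms \cite{LL12}, the scenario approach \cite{CC06}, and the intertwining of Markov chains \cite{RP81}. Our multilevel sampling follows Levin's work-investment strategy (see \cite{Gol17}), and the singular value decay of operator products is classical.

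\section{Discrete-Time Stochastic Control Systems}

\subsection{Notation and Preliminaries}
All spaces and maps are Borel. We write $\TV(P,P')=\sup_A|P(A)-P'(A)|$ and $H(P,P')=\|\sqrt{P}-\sqrt{P'}\|_2$. The Hellinger distance $H$ is a metric and does not increase when one kernel is applied to both laws. Its square is jointly convex and is subadditive over products.

If $\hat p$ is the frequency of an event of probability $p$ in $t$ independent trials, then
\begin{equation}\label{eq:bin}
\PP\big\{|\sqrt{\hat p}-\sqrt p|>u\big\}\le 2e^{-tu^2}.
\end{equation}
This is Chernoff's bound, combined with the fact that relative entropy dominates $H^2$.

We use Carath\'eodory's theorem in the following form \cite[Appendix A]{RGW17}. For a probability law $\lambda$ and a bounded map $\phi$ into $\R^N$, some probability law $\lambda'$ supported on at most $N+1$ points satisfies $\int\phi\,d\lambda'=\int\phi\,d\lambda$.

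The next lemma is a variant of the chain rule in \cite{Jay09}.

\begin{lemma}\label{lem:seq}
Let $P,P'$ be laws of a finite random sequence, and let $P_k,P_k'$ be the conditional laws of its $k$-th term given the past. If $\Xi=\EE_P\sum_kH^2(P_k,P'_k)$, then $\TV(P,P')\le4\sqrt\Xi$.
\end{lemma}

\begin{proof}
Put $H_k=H(P_k,P_k')$. Let $r_k\ge0$ be the square root of the density of the absolutely continuous part of $P_k'$ with respect to $P_k$, evaluated at the $k$-th term. Then $\TV(P,P')=\EE_P(1-\prod_kr_k^2)_+$. Given the past, $1-r_k$ has mean $H_k^2/2$ and second moment at most $H_k^2$. Hence some $r_k$ is below $1/2$ with probability at most $4\Xi$.

Otherwise $-\ln r_k\le(1-r_k)+(1-r_k)^2$ for all $k$, so
\[
\Big(1-\prod_kr_k^2\Big)_+\le2\Big|\sum_k\big(1-r_k-\tfrac12H_k^2\big)\Big|+\sum_kH_k^2+2\sum_k(1-r_k)^2.
\]
The first sum is a martingale of variance at most $\Xi$. Thus $\TV(P,P')\le\min\{1,2\sqrt\Xi+7\Xi\}\le4\sqrt\Xi$.
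\end{proof}

\subsection{Subsystems and Their Interconnection}

\begin{definition}
A discrete-time stochastic control system (dt-SCS) is a tuple $\Lambda_i=(X_i,U_i,D_i,\mathsf T_i,h_i)$. Here $X_i$ and $D_i$ are Euclidean state and disturbance sets, $U_i$ is a finite input set, and $\mathsf T_i(\cdot\,|\,x_i,\nu_i,d_i)$ is the law of the successor state. The output map $h_i:X_i\to Y_i$ takes values in a finite set, and its level sets are called cells.

In the interconnection $\Lambda=\mathcal I(\Lambda_1,\dots,\Lambda_M)$, the disturbances are $d=\mathcal Mx$ for a block matrix $\mathcal M$ mapping $\prod_iX_i$ into $\prod_iD_i$. The subsystems move independently given the current states and inputs.
\end{definition}

Let $\mathcal N_i=\{i\}\cup\{j:\mathcal M_{ij}\ne0\}$, so that $\mathsf T_i$ is a function of $(x_{\mathcal N_i},\nu_i)$. Throughout, the network has \emph{degree at most $\Delta$}: each $\mathcal N_i$ has at most $\Delta$ elements, and each $j$ lies in at most $\Delta$ of these sets. The initial states are independent with known laws, possibly deterministic. The matrix $\mathcal M$ and the maps $h_i$ are known. Constants may depend on $\Delta$, $\max_i|U_i|$ and $\max_i|Y_i|$, but never on $M$, $\TT$, $\delta$ or the confidence.

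With $y_i=h_i(x_i)$, the \emph{trace} over a horizon $\TT\ge1$ is $(y(0),\nu(0),\dots,\nu(\TT-1),y(\TT))$. An \emph{output-feedback controller} draws $\nu(k)$ from an arbitrary law depending on the trace up to $y(k)$. It may be centralized or decentralized and may have unbounded memory.

\subsection{Finite Markov Decision Processes}

\begin{definition}\label{def:abs}
A compositional finite MDP $\hat\Lambda$ consists of finite sets $\hat X_i$, independent initial states, and tables $\hat{\mathsf T}_i(\cdot\,|\,\hat x_{\mathcal N_i},\nu_i)$ according to which its components move independently. Each state in $\hat X_i$ has a representative point in $X_i$, whose image under $h_i$ is its output. We call $\hat\Lambda$ a $\delta$-abstraction of $\Lambda$ if, under every output-feedback controller, their trace laws are within total variation $\delta$.
\end{definition}

One controller then serves both models, and its probability of satisfying any specification on traces differs between them by at most $\delta$. A maximal coupling of the traces also gives a closeness statement like that of \cite{Lav23}. With probability at least $1-\delta$, both models receive the same inputs, and $x_i(k)$ shares a cell with the representative of $\hat x_i(k)$ for all $i$ and $k\le\TT$. The two points are thus $\varepsilon$-close whenever that cell has diameter at most $\varepsilon$.

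\section{Seeds and Their Reduction}

Both of our constructions separate the continuous randomness of a network from its finite-valued variables.

\begin{definition}
A seeded model has finitely many independent random variables $w_j\sim\lambda_j$, called seeds, and finitely many finite-valued visible variables, generated block by block. Each block is drawn from a probability mass function, called a factor, which reads a prescribed set of seeds and earlier visible variables. Two seeds are adjacent if some factor reads both.
\end{definition}

Fix a seed $w_j$ and an integer $r\ge1$, and measure distances from $w_j$ in the adjacency graph. We use the following notation.
\begin{itemize}
\item $F_j$ is the set of factors that read a seed at distance at most $r$.
\item $\omega$ is the tuple of seeds at distance $r+1$.
\item $o$ is a configuration of the visible variables generated or read by $F_j$, and $Q$ is an upper bound on the number of such configurations.
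\item $\Phi_o(w,\omega)\in[0,1]$ is the product of the factors in $F_j$, evaluated at $w_j=w$ and averaged over the seeds at distances $1,\dots,r$.
\end{itemize}
For a signed measure $\lambda$, put $\Phi_o(\lambda,\omega)=\int\Phi_o(w,\omega)\lambda(dw)$.

\begin{lemma}\label{lem:key}
For every integer $b\ge1$ there is a bounded map $\phi$ from the range of $w_j$ into $\R^{Qr(b-1)}$ such that any probability laws $\lambda,\lambda'$ with $\int\phi\,d\lambda=\int\phi\,d\lambda'$ satisfy
\begin{equation}\label{eq:key}
\sum_o\EE_\omega\big|\Phi_o(\lambda-\lambda',\omega)\big|\le Qb^{-r/2}.
\end{equation}
Moreover, changing the law of $w_j$ from $\lambda$ to $\lambda'$ changes the law of all visible variables by at most $Qb^{-r/2}$ in total variation. The map $\phi$ depends only on $F_j$ and on the laws of the seeds at distances $1,\dots,r+1$.
\end{lemma}

\begin{proof}
Fix $o$. Let $\mathbf w_t$ be the tuple of seeds at distance $t$, taken to be constant if there are none. A factor whose nearest seed is at distance $t\le r$ reads only seeds in $\mathbf w_t$ and $\mathbf w_{t+1}$. Let $G_t(\mathbf w_t,\mathbf w_{t+1})\in[0,1]$ be the product of these factors. For $1\le t\le r$, let $\mathcal G_t:L^2(\mathbf w_t)\to L^2(\mathbf w_{t+1})$ be the integral operator with kernel $G_t$. Then
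\[
\Phi_o(w,\cdot)=\mathcal G_r\cdots\mathcal G_1\,G_0(w,\cdot).
\]

The underlying measures are probability laws, so $\mathcal G_t$ has Hilbert--Schmidt norm at most one. Its $b$-th singular value is therefore at most $b^{-1/2}$. Write $\mathcal G_t=\mathcal L_t+\mathcal E_t$ with $\operatorname{rank}\mathcal L_t\le b-1$ and $\|\mathcal E_t\|\le b^{-1/2}$. The operator
\[
\mathcal L:=\mathcal G_r\cdots\mathcal G_1-\mathcal E_r\cdots\mathcal E_1=\sum_{t=1}^r\mathcal G_r\cdots\mathcal G_{t+1}\mathcal L_t\mathcal E_{t-1}\cdots\mathcal E_1
\]
has rank at most $r(b-1)$. Let $\phi(w)$ list, for all $o$, the coordinates of $\mathcal LG_0(w,\cdot)$ in an orthonormal basis of the range of $\mathcal L$. If $\phi$ has the same mean under $\lambda$ and $\lambda'$, then
\[
\Phi_o(\lambda-\lambda',\cdot)=\mathcal E_r\cdots\mathcal E_1\int G_0(w,\cdot)(\lambda-\lambda')(dw).
\]
The integral has absolute value at most one. So the left side has $L^2$ norm, and hence $L^1$ norm, at most $b^{-r/2}$. This proves \eqref{eq:key}.

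Now let $\Psi$ be the product of the factors outside $F_j$. It reads no seed at distance at most $r$. The probability of a full visible configuration therefore changes by $\EE[\Phi_o(\lambda'-\lambda,\omega)\Psi]$. Fix $o$ and the seeds, and sum $\Psi$ over the other visible variables, starting from the last block. Blocks generated by $F_j$ are fixed by $o$. Every other block contributes a partial sum of a probability mass function. The sum is thus at most one, and \eqref{eq:key} gives the second claim.
\end{proof}

\section{Finite MDPs of Subpolynomial Size}

We first treat the number of states, for a known model.

\begin{assumption}\label{as:dens}
There are $\kappa\ge1$ and probability laws $\mu_i$ such that the initial law and all transition laws of $\Lambda_i$ have densities at most $\kappa$ with respect to $\mu_i$.
\end{assumption}

Any initial law can be accommodated by averaging it with $\mu_i$ and doubling $\kappa$.

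\begin{theorem}\label{thm:size}
Let a network of degree at most $\Delta$ satisfy Assumption~\ref{as:dens}. For all $\gamma>0$ and $\delta\in(0,1)$, it has a $\delta$-abstraction with
\[
\max_i|\hat X_i|\le C\,(M\TT/\delta)^\gamma,
\]
where $C$ depends only on $\gamma$, $\Delta$, $\kappa$, $\max_i|U_i|$ and $\max_i|Y_i|$. If $M=1$, then $\exp(O(\sqrt{\ell\ln\ell}))$ states suffice, where $\ell=\ln(8\TT/\delta)$.
\end{theorem}

\begin{proof}
Put $\eta=\delta/(4M\TT)$ and $m=\lceil\kappa\ln(1/\eta)\rceil$.

\emph{Step 1: a seeded model.} For each $i$ and $0\le k\le\TT$, let the seed $w_{i,k}$ be a list of $m$ independent draws from $\mu_i$. Scan the list, accepting each entry with probability $1/\kappa$ times its transition density given $(x_{\mathcal N_i}(k-1),\nu_i(k-1))$. For $k=0$, use the initial density. Let $I_{i,k}$ be the first accepted index, or $m$ if there is none, and set $x_i(k)=w_{i,k}[I_{i,k}]$.

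An accepted entry has the correct law, and all entries are rejected with probability $(1-1/\kappa)^m\le\eta$. There are at most $2M\TT$ pairs $(i,k)$. So under every controller the trace law changes by at most $\delta/2$.

The result is a seeded model. The factor generating $(I_{i,k},y_i(k))$ reads $w_{i,k}$, $\nu_i(k-1)$, and $(w_{j,k-1},I_{j,k-1})$ for $j\in\mathcal N_i$. The controller's factors read no seeds, so the maps $\phi$ of Lemma~\ref{lem:key} do not depend on the controller. Each factor reads at most $\Delta+1$ seeds, and each seed is read by at most $\Delta+1$ factors. We may therefore take $Q=(m\max_i|U_i||Y_i|)^{c}$, where $c$ depends only on $r$ and $\Delta$. For $M=1$, we may take $c=O(r)$.

\emph{Step 2: finite seeds.} Let $b=\lceil(Q/\eta)^{2/r}\rceil$. Group the seeds into classes according to $i$ and to $k$ modulo $r+2$. We treat the classes in turn, keeping a common law within each class.

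Adjacent seeds differ in time by at most one, so no two members of a class are within distance $r+1$. Members with $r<k<\TT-r$ have neighborhoods that are time translates of each other, and they share one map $\phi$. There are at most two other members. By Carath\'eodory's theorem, a single law with at most $3Qrb$ atoms preserves the means of all these maps.

Give this law to the members of the class one by one. By Lemma~\ref{lem:key}, each change costs at most $Qb^{-r/2}\le\eta$. The total over all classes is at most $\delta/2$.

\emph{Step 3: counting.} Take $\hat x_i(k)=(k\bmod(r+2),w_{i,k},I_{i,k})$, with representative $w_{i,k}[I_{i,k}]$. This defines a $\delta$-abstraction with
\[
|\hat X_i|\le3r(r+2)mQb\le6r(r+2)mQ^3\eta^{-2/r}.
\]
For fixed $r>2/\gamma$, the factor $mQ^3$ is polylogarithmic in $1/\eta$, which gives the first claim. For $M=1$ we have $\ln|\hat X_1|=O(r\ln\ell+\ell/r)$, and we choose $r=\lceil\sqrt{\ell/\ln\ell}\,\rceil$.
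\end{proof}

For $M=1$, the logarithm of this bound is sharp in the worst case up to a factor $O(\sqrt{\ln\ell})$.

\begin{theorem}\label{thm:sizelb}
For every $r\ge1$ there is an input-free dt-SCS, with $\kappa=2$ and six outputs, whose $\delta$-abstractions for $\TT=2r-1$ and $\delta=2^{-2r^2-2r-2}$ all have at least $2^r=\exp(\Omega(\sqrt\ell))$ states.
\end{theorem}

\begin{proof}
The state is $(s,\xi,e)\in\{\pm1\}\times\{0,1\}^r\times\{0,1\}$. The reference and initial laws are uniform, and the output is $(\xi_1,es)$. The transition density is
\[
1+ss'\,\mathbf 1\{\xi'\text{ is the cyclic left shift of }\xi\}.
\]
For $\alpha,\alpha'\in\{0,1\}^r$, consider the event that the first output components spell $\alpha\alpha'$ and that the second components vanish at times $1,\dots,\TT-1$. Let $\mathcal H(\alpha,\alpha')$ be the expectation of its indicator multiplied by the second components at times $0$ and $\TT$.

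Expand the product of the transition densities and average over the signs. Only the term containing every shift indicator survives, and it forces $\alpha=\alpha'$. The $2r$ flags $e$ contribute $2^{-2r}$, and the $2r$ words $\xi$ contribute $2^{-2r^2}$. So $\mathcal H$ is $4\delta$ times the identity matrix of order $2^r$.

Let $\hat{\mathcal H}$ be the same matrix for a $\delta$-abstraction. The entries of $\mathcal H-\hat{\mathcal H}$ have absolute sum at most $2\delta$, so $\hat{\mathcal H}$ is invertible. Conditioning on the abstract state at time $r$ shows that its rank is at most $|\hat X_1|$.
\end{proof}

\section{Data-Driven Construction of Seed Laws}

From now on the kernels $\mathsf T_i$ are unknown. One sample is obtained by placing a single subsystem at a chosen $(x_i,\nu_i,d_i)$ and observing its successor. Sampling points may be chosen adaptively. Every sample has fresh noise, which is not observed.

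\subsection{Resampling through Finite Labels}

\begin{assumption}\label{as:res}
For each $\eta\in(0,1/2]$ and each $i$, we know a finite label set $Z_i$, laws $\mu_{i,z}$ on $X_i$ for $z\in Z_i$, and a randomized rule that turns $m$ independent samples taken at one point $(x_i,\nu_i,d_i)$ into a label. The unknown law $g_i(\cdot\,|\,x_i,\nu_i,d_i)$ of this label satisfies
\begin{equation}\label{eq:res}
\TV\Big(\mathsf T_i(\cdot\,|\,x_i,\nu_i,d_i),\ \sum_zg_i(z\,|\,x_i,\nu_i,d_i)\mu_{i,z}\Big)\le\eta
\end{equation}
at every point. Moreover $m,|Z_i|\le\eta^{-o(1)}$ as $\eta\to0$, uniformly in $i$ and $M$.
\end{assumption}

This restricts the shape of the noise. It does not restrict how the transition law varies with $(x_i,\nu_i,d_i)$.

\begin{lemma}\label{lem:classes}
Fix a dimension $n$ and a known $B\ge1$. Assumption~\ref{as:res} holds in each of the following cases.
\begin{enumerate}
\item[(a)] The successor is $f_i(x_i,\nu_i,d_i)+\sigma_i(x_i,\nu_i,d_i)\varsigma_i$, with $\varsigma_i$ standard normal in $\R^n$. The maps $f_i,\sigma_i$ are unknown and measurable, with $\|f_i\|\le B$ and $B^{-2}I\preceq\sigma_i\sigma_i^\top\preceq B^2I$.
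\item[(b)] $X_i=[0,1]^n$, and the unknown transition densities are at least $1/B$. Their derivatives of each order $0,1,2,\dots$ in the successor state have known uniform bounds.
\end{enumerate}
\end{lemma}

\begin{proof}
Tile a box by cubes of side $\rho$, each with local coordinates $t\in[0,1]^n$. The laws $\mu_{i,z}$ are those with density proportional to $t^\alpha$, or to $1-t^\alpha$ with $\alpha\ne0$, on a single cube. Here $\alpha\in\{0,\dots,2\ell\}^n$, for an integer $\ell$ chosen below.

Call a polynomial $\sum_\alpha c_\alpha t^\alpha$ \emph{flat} if $\sum_{\alpha\ne0}|c_\alpha|\le c_0$. A flat polynomial is a nonnegative combination of the above densities, as one sees by writing each negative term as $|c_\alpha|(1-t^\alpha)-|c_\alpha|$.

Let $\xi_1,\dots,\xi_m$ be the samples and $p$ their density. It suffices to compute a function $\tilde p$ that is flat on every cube, vanishes outside the box, has integral at most one, and satisfies $\|\EE\tilde p-p\|_1\le\eta$. The rule then draws a label with the mixture weights of $\tilde p$, giving any missing mass to a fixed label. The expected missing mass is at most $\eta$, so \eqref{eq:res} follows.

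(a) Take $m=2\ell+n+3$ and the box $[-\ell,\ell]^n$. Let $\bar\xi$ be the sample mean, let $S=\sum_s(\xi_s-\bar\xi)(\xi_s-\bar\xi)^\top$, and put
\[
\psi(x)=1-\tfrac m{m-1}(x-\bar\xi)^\top S^{-1}(x-\bar\xi).
\]
Given $(\bar\xi,S)$, the sample $\xi_1$ has a density $\hat p$ proportional to $\max(\psi,0)^\ell$; this is the classical unbiased estimator of a normal density \cite{GO69}. In particular $\EE\hat p=p$. If $S\succeq I$, let $\tilde p=\hat p$ on the cubes that meet $\{\psi\ge1/2\}$. In all other cases let $\tilde p=0$.

When $S\succeq I$, the gradient and Hessian of $\psi$ have norm at most $4$ on $\{\psi\ge1/2\}$. On a retained cube, the nonconstant coefficients of $\psi$ thus have absolute sum $O_n(\rho)$. For $\rho$ a small multiple of $1/\ell$, this sum is at most $1/(2\ell)$ times the constant coefficient. Then $\psi>0$ on the cube, and $\psi^\ell$ is flat because $(1+1/(2\ell))^\ell<2$. Finally,
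\[
\|\EE\tilde p-p\|_1\le\PP\{S\not\succeq I\}+\PP\{\psi(\xi_1)<\tfrac12\}+\PP\{\xi_1\notin[-\ell,\ell]^n\}.
\]
Here $S$ is Wishart with $m-1$ degrees of freedom and scale at least $B^{-2}I$, the variable $1-\psi(\xi_1)$ has law $\mathrm{Beta}(n/2,\ell+1)$, and $\xi_1$ is Gaussian with bounded parameters. Each term is therefore exponentially small in $\ell$. So $\ell=O(\ln(1/\eta))$ suffices, and $m$ and $|Z_i|$ are polynomial in $\ell$.

(b) Let $\Pi$ be the kernel of the orthogonal projection onto polynomials of degree at most $\ell$ in each variable. The Legendre basis gives $|\Pi|\le(\ell+1)^{2n}$. The estimator $\hat p=\frac1m\sum_s\Pi(\xi_s,\cdot)$ has integral one. By Jackson's theorem and the bound on $\Pi$, the bias $\|\EE\hat p-p\|_\infty$ decays faster than every power of $\ell$. Some $\ell=\eta^{-o(1)}$ therefore makes it at most $\min\{\eta/2,1/(4B)\}$.

Apply Hoeffding's inequality to the Legendre coefficients. With $m=O((\ell+1)^{O(n)}\ln(1/\eta))$, we get $\|\hat p-\EE\hat p\|_\infty\le1/(4B)$ except with probability $\eta(\ell+1)^{-2n}/2$. On this event $1/(2B)\le\hat p\le C$ for a constant $C$. Markov's inequality for polynomials then gives $\|\partial^\alpha\hat p\|_\infty\le C(2\ell^2)^{|\alpha|}$. The nonconstant coefficients on a cube have absolute sum at most $C(e^{2n\ell^2\rho}-1)$, so $\hat p$ is flat when $\rho$ is a small multiple of $\ell^{-2}$.

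Let $\tilde p=\hat p$ if $\hat p$ is flat on all cubes, and $\tilde p=0$ otherwise. Then $\|\EE\tilde p-p\|_1\le\eta$, and $|Z_i|$ is polynomial in $\ell$.
\end{proof}

We make two adjustments to the labels. We split each $\mu_{i,z}$ into its conditional laws on the cells of $h_i$, and we add labels for the initial law conditioned on each cell. Every label now has a definite output, and $q:=\max_i|Z_i|$ is still $\eta^{-o(1)}$. Put $Z=\prod_iZ_i$ and $\mu_z=\bigotimes_i\mu_{i,z_i}$.

Let $\tilde\Lambda$ be the network in which each subsystem draws a label $z_i'$ from $g_i$ and then its successor from $\mu_{i,z_i'}$. By \eqref{eq:res}, the state and input trajectories of $\Lambda$ and $\tilde\Lambda$ are within total variation $M\TT\eta$ under every controller, including controllers that read the full state.

Let the seed $w_j=(w_j[z])_{z\in Z_j}$ hold one point for each label, and put $\lambda_j^0=\bigotimes_{z\in Z_j}\mu_{j,z}$. For seed laws $\lambda=(\lambda_j)_j$, define
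\begin{equation}\label{eq:R}
R_\lambda(z'\,|\,z,\nu)=\int\prod_{i=1}^Mg_i\big(z_i'\,\big|\,(w_j[z_j])_{j\in\mathcal N_i},\nu_i\big)\prod_{j=1}^M\lambda_j(dw_j).
\end{equation}
Under any controller that reads only labels, the labels of $\tilde\Lambda$ form an MDP with kernel $R:=R_{\lambda^0}$. This kernel is in general not a product, because one state enters several subsystems. Making the seeds finite will restore a compositional form.

\subsection{A Multilevel Scenario Program}

Equation \eqref{eq:R} describes a seeded model with first block $(z,\nu)$ and one further factor per subsystem. Fix $j$, $r\ge2$ and $b$. We may take $Q=(q\max_i|U_i|)^{c}$, with $c$ depending only on $r$ and $\Delta$, and we set $J=Qrb$.

Write $o=(s,s')$, where $s$ collects the entries of $(z,\nu)$ read by $F_j$, and $s'$ collects the labels generated by $F_j$. For a probability law $\lambda$ of $w_j$, the map $s'\mapsto\Phi_{(s,s')}(\lambda,\omega)$ is a probability mass function. We compare laws of $w_j$ in the pseudometric
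\[
\mathsf d_j(\lambda,\lambda')^2=\sum_o\EE_\omega\Big(\sqrt{\Phi_o(\lambda,\omega)}-\sqrt{\Phi_o(\lambda',\omega)}\Big)^2.
\]

Suppose the current law $\lambda$ of $w_j$ has finite support with at least $J$ atoms. Split the atoms into groups $A_1,\dots,A_J$ whose sizes differ by at most one. Call $v\in[-1,1]^J$ \emph{admissible} if $\sum_av_a\lambda(A_a)=0$. For such $v$, let $\lambda^v$ be the probability law equal to $(1+v_a)\lambda$ on $A_a$. An entry $v_a=-1$ deletes a whole group.

A \emph{trial} at a given value of $\omega$ has three steps.
\begin{enumerate}
\item Draw $s$ uniformly, and draw the seeds at distance at most $r$ from their current laws.
\item Sample each subsystem in $F_j$ in isolation, $m$ times at the resulting point, to obtain its label.
\item Record $o$ and the index $a$ of the group containing $w_j$.
\end{enumerate}
The record has law $p_\omega(a,o)=\Phi_o(\lambda|_{A_a},\omega)/n_s$, where $n_s\le Q$ is the number of values of $s$. With $0/0=0$, define
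\[
\Upsilon_\omega(v)=\max_o\frac{\big|\sum_av_ap_\omega(a,o)\big|}{\big(\sum_ap_\omega(a,o)\big)^{1/2}}.
\]
Let $\bar\Upsilon_\omega$ be the same expression with the empirical frequencies $\hat p_\omega$ in place of $p_\omega$.

Fix integers $K,L\ge1$. For each level $l=0,\dots,L$, draw $JK4^{L-l}$ independent values of $\omega$ from the current seed laws, and call them \emph{scenarios}. Run $9JK4^l$ trials at each. Low levels detect large errors on rare scenarios, while high levels detect small errors on common ones. The scenario optimization program (SOP) is
\begin{equation}\label{eq:SOP}
\text{SOP}:\quad\left\{\begin{array}{ll}
\min\limits_{a,\,v}&v_a\\[1mm]
\text{s.t.}&a\in\{1,\dots,J\},\quad v\text{ admissible},\\
&\bar\Upsilon_\omega(v)\le2\cdot2^{-l}\ \text{ for all $l$ and all scenarios $\omega$ of level $l$.}
\end{array}\right.
\end{equation}
For each fixed $a$, this is a linear program in $J$ variables.

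\section{Data-Driven Guarantee for Seed Reduction}

With high confidence, one scenario program deletes a group of atoms at a small cost in $\mathsf d_j$.

\begin{theorem}\label{thm:round}
Except with probability at most
\[
\beta_0:=2JK4^L\big(2JQe^{-K}+4^LQb^{-r/2}\big)+(L+1)\big(3\cdot2^Le^{-K}\big)^J,
\]
the optimal value of \eqref{eq:SOP} is $-1$, and every feasible $v$ satisfies
\[
\mathsf d_j(\lambda,\lambda^v)\le10\,Q\sqrt{L+1}\;2^{-L}.
\]
\end{theorem}

\begin{proof}
The function $\Upsilon_\omega$ is a seminorm with $\Upsilon_\omega(v)\le\|v\|_\infty$. For admissible $v$,
\begin{equation}\label{eq:two}
\mathsf d_j(\lambda,\lambda^v)^2\le Q^2\,\EE_\omega\Upsilon_\omega(v)^2,\qquad
\Upsilon_\omega(v)^2\le\sum_o|\Phi_o(\lambda^v-\lambda,\omega)|.
\end{equation}
The first bound follows from $(\sqrt{x'}-\sqrt x)^2\le(x'-x)^2/x$. The second follows from $|\sum_av_ap_\omega(a,o)|\le\sum_ap_\omega(a,o)$. Note also that there are at most $2JK4^L$ scenarios.

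\emph{Step 1: empirical error.} For $v\in[-1,1]^J$, the map $\alpha\mapsto\sum_av_a\alpha_a^2/\|\alpha\|_2$, extended by zero at the origin, is continuous. Away from the origin its gradient has norm at most $3$. Hence
\[
|\bar\Upsilon_\omega(v)-\Upsilon_\omega(v)|\le3\sqrt J\max_{a,o}\big|\sqrt{\hat p_\omega(a,o)}-\sqrt{p_\omega(a,o)}\big|.
\]
At a scenario of level $l$, \eqref{eq:bin} bounds the right side by $2^{-l}$, except with probability $2JQe^{-K}$. Assume that this bound holds at every scenario.

\emph{Step 2: the optimal value.} Let $\phi$ be the map of Lemma~\ref{lem:key}; the algorithm does not need to know it. The system
\[
\sum_av_a\lambda(A_a)=0,\qquad\sum_av_a\int_{A_a}\phi\,d\lambda=0
\]
has $Qr(b-1)+1<J$ equations, so it has a nonzero solution $v^*$. Scale $v^*$ so that an entry of largest modulus equals $-1$. Then $v^*$ is admissible and does not depend on the scenarios.

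By \eqref{eq:key} and \eqref{eq:two}, $\EE_\omega\Upsilon_\omega(v^*)^2\le Qb^{-r/2}$. So each scenario satisfies $\Upsilon_\omega(v^*)\le2^{-L}$, except with probability $4^LQb^{-r/2}$. If all of them do, Step 1 makes $v^*$ feasible, and the optimal value is $-1$.

\emph{Step 3: unseen scenarios.} The grid $2^{-L}\mathbb Z^J\cap[-1,1]^J$ has at most $(3\cdot2^L)^J$ points. Suppose a grid point $\bar v$ and a level $l$ satisfy
\[
\PP_\omega\{\Upsilon_\omega(\bar v)>4\cdot2^{-l}\}>4^{l-L}.
\]
The probability that every scenario of level $l$ misses this event is at most $e^{-JK}$. Assume that no such miss occurs, for any $\bar v$ and $l$.

Let $v$ be feasible. By Step 1, $\Upsilon_\omega(v)\le3\cdot2^{-l}$ at all scenarios of level $l$. A nearest grid point $\bar v$ then has $\Upsilon_\omega(\bar v)\le4\cdot2^{-l}$ at these scenarios, so the displayed inequality fails for it. Consequently $\PP_\omega\{\Upsilon_\omega(v)>5\cdot2^{-l}\}\le4^{l-L}$ for every $l$. Since $\Upsilon_\omega(v)\le1$,
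\[
\EE_\omega\Upsilon_\omega(v)^2\le25\cdot4^{-L}+\sum_{l=1}^L(10\cdot2^{-l})^24^{l-L}\le100(L+1)4^{-L}.
\]
Now apply \eqref{eq:two}. The exceptional probabilities of the three steps sum to at most $\beta_0$.
\end{proof}

\section{Compositional Construction of Finite MDPs for Interconnected dt-SCS}

Color the seeds so that distinct seeds of one color are at distance at least $2r+2$. A greedy coloring uses a number of colors bounded in terms of $r$ and $\Delta$. Starting from the laws $\lambda^0_j$, proceed as follows.
\begin{enumerate}
\item[(A)] Take the colors in turn. For each $j$ of the current color, replace $\lambda_j$ by the empirical law of $n_0$ independent draws from it; this uses no data from the system. Then, while $\lambda_j$ has at least $J$ atoms, solve \eqref{eq:SOP} with fresh data and replace $\lambda_j$ by $\lambda_j^v$ for an optimal $v$. Abort if an optimal value is not $-1$.
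\item[(B)] For each $i$, each input, and each choice of labels and remaining atoms in $\mathcal N_i$, generate $K4^L$ labels from data. Let $\hat g_i$ be their frequencies.
\item[(C)] Let $\hat\Lambda_i$ have states $(z_i,w_i)$, with representative $w_i[z_i]$. It draws its next label from $\hat g_i$, and its first label from the known initial label law. At every time it draws $w_i$ afresh from $\lambda_i$.
\end{enumerate}
Under any controller that reads only labels, the labels of $\hat\Lambda$ form an MDP. Its kernel $\hat R$ is given by \eqref{eq:R} with $\hat g_i$ and the final seed laws.

\begin{theorem}\label{thm:main}
Let an unknown network of degree at most $\Delta$ satisfy Assumption~\ref{as:res}, and suppose its subsystems can be sampled in isolation at chosen points. Let $\gamma\in(0,1]$ and $\delta,\beta\in(0,1)$, and put $\Gamma=M\TT/(\delta\beta)$. With suitable parameters, steps (A)--(C) return a $\delta$-abstraction with confidence at least $1-\beta$. The number of states and the number $N$ of samples per subsystem satisfy
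\[
\max_i|\hat X_i|\le C\,\Gamma^\gamma,\qquad N\le C\,\frac{M\TT}{\delta^2}\,\Gamma^\gamma.
\]
The constant $C$ depends only on $\gamma$, $\Delta$, $\max_i|U_i|$, $\max_i|Y_i|$ and the bounds in Assumption~\ref{as:res}.

Each linear program involves a number of subsystems bounded in terms of $\gamma$ and $\Delta$. The number and size of these programs are polynomial in $\Gamma$. So is the number of other arithmetic operations, draws from known laws, and uses of the labeling rule.
\end{theorem}

\begin{proof}
We may assume that $\Gamma$ exceeds any fixed constant, by decreasing $\beta$ and enlarging $C$. Below, $o(1)$ refers to $\Gamma\to\infty$. Set
\[
\eta=\Gamma^{-2},\quad r=\lceil200\Delta/\gamma\rceil,\quad b=\lceil\Gamma^{20/r}\rceil,\quad K=\lceil10\ln\Gamma\rceil,\quad n_0=\lceil\Gamma^5\rceil.
\]
Let $L$ be the least integer with $4^L\ge M\TT\delta^{-2}\Gamma^{\gamma/2}$, and put $\theta=\gamma/(10\Delta)$. Then
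\[
m,q,Q\le\Gamma^{o(1)},\qquad J\le\Gamma^{\theta+o(1)},\qquad4^L\le4\Gamma^{5/2},\qquad b^{-r/2},\,e^{-K}\le\Gamma^{-10}.
\]

\emph{Step 1: cost.} Each successful program deletes at least a fraction $1/(2J)$ of the atoms. A seed thus needs at most $\lceil2J\ln n_0\rceil\le\Gamma^{\theta+o(1)}$ programs, each with $9(L+1)J^2K^24^L$ trials. The sets $F_j$ of one color are disjoint. So step (A) uses at most $4^L\Gamma^{3\theta+o(1)}$ samples per subsystem.

Step (B) uses at most $(qJ)^\Delta|U_i|Km4^L\le4^L\Gamma^{\Delta\theta+o(1)}$ samples of subsystem $i$. Since $3\theta$ and $\Delta\theta$ are below $\gamma/2$, the bound on $N$ follows. Also $|\hat X_i|\le qJ$. The computational claims follow from the same counts.

\emph{Step 2: confidence.} Each program uses fresh data. Conditionally on the past, Theorem~\ref{thm:round} therefore applies to it, with $\beta_0\le\Gamma^{-4}$. There are at most $\Gamma^2$ programs.

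Next let $\lambda'$ be the empirical law of $n_0$ draws from $\lambda_j^0$. Because $\Phi_o(w,\omega)\in[0,1]$, the variance of $\Phi_o(\lambda',\omega)$ is at most $\Phi_o(\lambda_j^0,\omega)/n_0$. Hence $\EE\,\mathsf d_j(\lambda_j^0,\lambda')^2\le Q/n_0$. By Markov's inequality, all $M$ of these replacements have $\mathsf d_j\le2^{-L}$, except with probability $MQ4^L/n_0\le\Gamma^{-3/2+o(1)}$.

Finally, step (B) estimates at most $\Gamma^2$ entries. By \eqref{eq:bin}, each satisfies $|\sqrt{\hat g_i}-\sqrt{g_i}|\le2^{-L}$, except with probability $2\Gamma^{-10}$.

The exceptional events together have probability at most $1/\Gamma\le\beta$. We work outside them.

\emph{Step 3: composition.} Let $\lambda$ and $\lambda'$ be the families of seed laws before and after one color is treated. For $j$ of that color, the laws defining $\mathsf d_j$ do not change during this stage. The triangle inequality and Theorem~\ref{thm:round} give
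\[
\mathsf d_j(\lambda_j,\lambda_j')\le\Gamma^{\theta+o(1)}2^{-L}.
\]

Fix any $(z,\nu)$, and condition on all seeds at distance more than $r$ from every seed of this color. They have the same law under $\lambda$ and $\lambda'$, and they include the tuple $\omega$ of each such $j$. Given these seeds, the blocks of labels generated by the sets $F_j$ are independent of each other and of the remaining labels. The block of $F_j$ has law $\Phi_{(s,\cdot)}(\lambda_j,\omega)$ before the stage and $\Phi_{(s,\cdot)}(\lambda_j',\omega)$ after it. The conditional law of the remaining labels is unchanged. Joint convexity and subadditivity of $H^2$ yield
\[
H^2\big(R_\lambda(\cdot|z,\nu),R_{\lambda'}(\cdot|z,\nu)\big)\le\sum_j\mathsf d_j(\lambda_j,\lambda_j')^2\le M\,\Gamma^{2\theta+o(1)}4^{-L}.
\]
Conditioning on all seeds shows in the same way that replacing every $g_i$ by $\hat g_i$ costs at most $Mq4^{-L}$ in $H^2$. There are boundedly many colors, so the triangle inequality gives
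\begin{equation}\label{eq:H}
\max_{z,\nu}H\big(R(\cdot|z,\nu),\hat R(\cdot|z,\nu)\big)\le\frac\delta{\sqrt\TT}\,\Gamma^{\theta-\gamma/4+o(1)}\le\frac\delta{32\sqrt\TT}.
\end{equation}

\emph{Step 4: traces.} Consider any controller that reads only labels; every output-feedback controller is of this kind. By \eqref{eq:H} and Lemma~\ref{lem:seq}, the label and input sequences of $\tilde\Lambda$ and $\hat\Lambda$ are within total variation $\delta/8$. The traces of $\Lambda$ and $\tilde\Lambda$ are within $M\TT\eta\le\delta/2$. Hence $\hat\Lambda$ is a $\delta$-abstraction.
\end{proof}

\subsection{Controller Refinement}

Output-feedback controllers transfer from $\hat\Lambda$ to $\Lambda$ unchanged. One can also use ordinary dynamic programming on the fully observed MDP with state set $Z$ and kernel $\hat R$.

A policy of this MDP, possibly history dependent, is refined as follows. Let $z(0)$ consist of the initial labels of the cells containing $x(0)$. Apply the input that the policy chooses from the label history. On observing $x(k+1)$, draw $z(k+1)$ from the conditional law $\hat\iota$ of $z'$ given $x'=x(k+1)$ under the joint law $\hat R(z'|z(k),\nu(k))\mu_{z'}(dx')$.

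\begin{theorem}\label{thm:ref}
In the setting of Theorem~\ref{thm:main}, the following holds on the same event of probability at least $1-\beta$. For every policy, the trace law of $\Lambda$ under the refined controller is within total variation $\delta$ of the trace law of $\hat\Lambda$ under the policy. Consequently, for every specification on traces, the refinement of an optimal policy has satisfaction probability at most $2\delta$ below that of any output-feedback controller for $\Lambda$.
\end{theorem}

\begin{proof}
Replacing $\Lambda$ by $\tilde\Lambda$ costs at most $\delta/2$. Let $\iota$ be defined like $\hat\iota$ with $R$ in place of $\hat R$, and run $\tilde\Lambda$ with $\iota$.

We claim that, given the controller's labels and inputs up to time $k$, the state $x(k)$ has law $\mu_{z(k)}$. This holds for $k=0$. If it holds at time $k$, then $x(k+1)$ has conditional law $P=\sum_{z'}R(z'|z(k),\nu(k))\mu_{z'}$. The pair $(z(k+1),x(k+1))$ then has conditional law $R(z'|z(k),\nu(k))\mu_{z'}(dx')$, which proves the claim at time $k+1$. So the controller's labels follow $R$ and carry the true outputs. By \eqref{eq:H} and Lemma~\ref{lem:seq}, this trace law is within $\delta/8$ of that of $\hat\Lambda$.

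It remains to replace $\iota$ by $\hat\iota$. Define $\hat P$ from $\hat R$ as $P$ was defined from $R$, and write $P\iota$ for the joint law of $(x',z')$. At each $(z,\nu)$,
\[
\big(\EE_{x'\sim P}H^2(\iota,\hat\iota)\big)^{1/2}=H(P\iota,P\hat\iota)\le H(P\iota,\hat P\hat\iota)+H(\hat P,P)\le2H(R,\hat R).
\]
Apply Lemma~\ref{lem:seq} to the sequence of states, labels and inputs, taking expectations under $\iota$. By \eqref{eq:H}, the replacement costs at most $\delta/4$. The three errors sum to less than $\delta$.

For the last claim, every output-feedback controller is also a policy of the label MDP, and its satisfaction probability there is within $\delta$ of the true one.
\end{proof}

This refinement is centralized. We make no efficiency claim for it or for solving the interconnected MDP.

\subsection{Optimality of the Amount of Data}

\begin{theorem}\label{thm:datalb}
There is an absolute constant $c>0$ with the following property. Consider the scalar networks $x_i(k+1)=\vartheta_i+\varsigma_i(k)$, with $|\vartheta_i|\le1$, $x_i(0)=0$, standard normal noise, and outputs $\mathbf 1\{x_i>0\}$. Let $\delta\le c$. Suppose a possibly adaptive method uses at most $MN$ samples in total, and returns a $\delta$-abstraction with probability at least $3/4$ on each of these networks. Then $N\ge cM\TT/\delta^2$.
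\end{theorem}

\begin{proof}
Let $0<a\le1$. The Varshamov--Gilbert bound gives a set $\Theta\subseteq\{\pm a\}^M$ with $|\Theta|\ge e^{M/8}$, any two members of which differ in at least $M/4$ entries. The traces of two members contain at least $M\TT/4$ independent bits with opposite biases of order $a$. A majority test on these bits shows that their laws are at total variation at least $c_1\min\{1,a\sqrt{M\TT}\}$, for an absolute $c_1>0$.

Take $\delta\le c_1/3$ and $a=3\delta/(c_1\sqrt{M\TT})$. The trace laws are then more than $2\delta$ apart, so a $\delta$-abstraction identifies the member of $\Theta$.

Each sample adds at most $2a^2$ to the relative entropy between the data laws of two members. By Fano's inequality, identification with probability $3/4$ requires the largest of these relative entropies to be at least $c_2\ln|\Theta|$, for an absolute $c_2>0$. Hence $2a^2MN\ge c_2M/8$, which gives the claim.
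\end{proof}

These networks belong to case (a) of Lemma~\ref{lem:classes}. Up to a subpolynomial factor, coupled measurable dynamics are therefore no harder to abstract than uncoupled constant drifts. The lower bound concerns Definition~\ref{def:abs}; a guarantee on the distance between states alone may need less data when the network is dissipative.

\section{Case Study: Room Temperature Network}

Consider the ring of rooms studied in \cite{Lav23}, now with the general dynamics
\[
x_i(k+1)=f_i\big(x_i(k),\nu_i(k),x_{i-1}(k)+x_{i+1}(k)\big)+\varsigma_i(k).
\]
There are five cooler settings, and the noise is Gaussian with an unknown variance in a known compact subinterval of $(0,\infty)$. The maps $f_i$ are unknown and measurable, with a known bound on the operating range. They may include relay heaters with unknown thresholds, or coupling too strong for a dissipativity inequality to hold.

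Let $h_i$ divide the safe set $[-0.5,0.5]$ into cells of a fixed width $\varepsilon$, with one further cell for its complement. Project all temperatures onto the safe set before they enter $f_i$. This makes the drift bounded, can be reproduced when sampling, and changes nothing until the first safety violation.

Lemma~\ref{lem:classes}(a) and Theorem~\ref{thm:main} then apply with $\Delta=3$. At any fixed confidence, $(M\TT/\delta^2)^{1+o(1)}$ samples per room give a finite MDP with $(M\TT/\delta)^{o(1)}$ states per room. Under every output-feedback controller, it predicts within $\delta$ the probability that all rooms stay safe for $\TT$ steps.

Even for Lipschitz $f_i$, the grid bound of the introduction asks for order $M\TT/\delta$ states per room, and the identification bound asks for order $(M\TT/\delta^2)^2$ samples. This compares growth rates only. The factor $Q$ grows very quickly with $r$, and we do not claim a practical sample count for $100$ rooms.

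\section{Conclusion}

For networks of bounded degree with finite input and output sets, bounded transition densities suffice for compositional finite MDPs of subpolynomial size per subsystem. Under the Gaussian or smooth noise conditions of Lemma~\ref{lem:classes}, local scenario programs learn such MDPs from $(M\TT/\delta^2)^{1+o(1)}$ samples per subsystem, and this exponent is optimal in the Gaussian class. Neither result uses dissipativity or continuity in the current state. It remains open whether the same amount of data suffices under bounded densities alone or without resets, and how far the constants can be reduced.

\end{document}
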